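# A short convergence analysis of sequential quadratic programming with an equality constrained phase

Claude

*Autonomous unpublished manuscript*

**Abstract.** Short, self-contained proofs are given of the two convergence theorems for the SQP+ method of Morales, Nocedal and Wu. The global theorem says that every primal–dual limit point is a KKT point, provided that the subproblems are feasible, their multipliers are bounded, and the Hessian approximations are bounded and uniformly positive along the steps. It is derived from one inequality and one first-order expansion at the limit point, and it needs only continuous first derivatives. Local quadratic convergence, with exact and full steps near a solution that satisfies linear independence, strict complementarity and second-order sufficiency, follows from one linear identity used twice. This second result assumes Lipschitz second derivatives and uniformly positive definite, bounded Hessian approximations. The original statement omits the upper bound, and an example shows that it is false without it.

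*Keywords:* nonlinear programming; sequential quadratic programming; global convergence; quadratic convergence.

## 1. Introduction

Sequential quadratic programming (SQP) methods face a conflict in the choice of their model Hessian. A positive definite approximation makes the subproblem tractable, whereas the exact Hessian gives fast convergence. The SQP+ method of Morales, Nocedal & Wu (2012), cited below as MNW, uses both. A convex inequality constrained quadratic program (IQP) selects a working set, and an equality constrained one (EQP), built with the exact Hessian, improves the step. Gould & Robinson (2010a,b) studied related trust region methods at the same time.

The analysis in MNW has two main results: global convergence (their Theorem 3.5) and local quadratic convergence (their Theorem 4.3). In this paper we give simpler proofs of both. The first is obtained under weaker assumptions. The second needs a correction to its statement, namely an upper bound on the Hessian approximations, on which the original proof also relies.

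Global analyses of line search SQP methods usually estimate the model error uniformly over the iterations and deduce a lower bound on the steplength. Examples are MNW, Bonnans *et al.* (2006) and, for noisy problems, Oztoprak & Byrd (2026). We instead pass to the limit first and examine the line search at the limit point alone. The idea of choosing one steplength there and carrying it to nearby iterates by continuity comes from the convergence theory of Zangwill (1969) and Polak (1997). We combine it with a multiplier inequality that goes back to Han (1977). MNW use that inequality to bound the penalty parameter, but discard its curvature term. When the term is kept, the same inequality also shows that the step vanishes in the limit, and all the optimality conditions follow together. Our contribution is this shorter route, not the classical tools along it.

We consider the problem

$$\min_x\ f(x)\quad\text{subject to}\quad h(x)=0,\quad g(x)\ge 0, \tag{1.1}$$

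for smooth $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^m$ and $g:\mathbb R^n\to\mathbb R^t$. Let $H$ and $G$ be the Jacobians of $h$ and $g$, and let $L=f-\lambda^Th-\mu^Tg$. A triple $(x,\lambda,\mu)$ is a Karush–Kuhn–Tucker (KKT) point if

$$\nabla f(x)=H(x)^T\lambda+G(x)^T\mu,\quad h(x)=0,\quad g(x)\ge0,\quad \mu\ge0,\quad \mu^Tg(x)=0. \tag{1.2}$$

The constraint violation and the merit function are

$$v(x)=\|h(x)\|_1+\|\max\{0,-g(x)\}\|_1,\qquad \phi_\pi(x)=f(x)+\pi v(x).$$

A subscript $k$ on a problem function denotes evaluation at $x_k$, and $\|\cdot\|$ is the Euclidean norm.

Section 2 recalls the method. The global theorem is proved in Section 3 and the local theorem in Section 4. Section 5 compares the proofs with earlier ones, and Section 6 comments on their scope.

## 2. The SQP+ method

Fix $\rho,\sigma,\tau\in(0,1)$ and $\pi_0,\pi_b>0$. At the iterate $x_k$, the method chooses a symmetric positive definite matrix $B_k$ and solves the IQP

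$$\min_d\ \nabla f_k^Td+\tfrac12d^TB_kd\quad\text{subject to}\quad h_k+H_kd=0,\quad g_k+G_kd\ge0. \tag{2.1}$$

We write $d_k,\hat\lambda_k,\hat\mu_k$ for the solution and its multipliers, which are $d_k^{\rm IQ},\lambda_{k+1}^{\rm IQ},\mu_{k+1}^{\rm IQ}$ in MNW. They are characterized by

$$\nabla f_k+B_kd_k=H_k^T\hat\lambda_k+G_k^T\hat\mu_k, \tag{2.2a}$$

$$h_k+H_kd_k=0,\qquad g_k+G_kd_k\ge0, \tag{2.2b}$$

$$\hat\mu_k\ge0,\qquad \hat\mu_k^T(g_k+G_kd_k)=0. \tag{2.2c}$$

The working set of inequalities is $\mathcal W_k=\{i:[g_k+G_kd_k]_i=0\}$. With $W_k=\nabla^2_{xx}L(x_k,\hat\lambda_k,\hat\mu_k)$, the EQP is

$$\min_d\ (\nabla f_k+W_kd_k)^Td+\tfrac12d^TW_kd\quad\text{subject to}\quad H_kd=0,\quad [G_kd]_i=0\ \ (i\in\mathcal W_k). \tag{2.3}$$

The reduction in $\phi_\pi$ predicted by the IQP step, called *qred* in MNW, is

$$r_k(\pi)=\pi v_k-\nabla f_k^Td_k-\tfrac12d_k^TB_kd_k. \tag{2.4}$$

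The penalty parameter is governed by the test

$$r_k(\pi)\ge\rho\pi v_k. \tag{2.5}$$

If $\pi_{k-1}$ passes the test, then $\pi_k=\pi_{k-1}$. Otherwise $\pi_k$ is $\pi_b$ plus the value of $\pi$ that gives equality in (2.5).

The test cannot fail when $v_k=0$, since $d=0$ is then feasible in (2.1). When $v_k>0$, the difference $r_k(\pi)-\rho\pi v_k$ is affine and strictly increasing in $\pi$. Hence each failure raises the parameter by more than $\pi_b$, and in all cases

$$r_k:=r_k(\pi_k)\ge\rho\pi_kv_k\ge0. \tag{2.6}$$

**Algorithm I** (MNW). For $k=1,2,\dots$, until a KKT point is found:

1. Solve (2.1), and determine $\mathcal W_k$ and $\pi_k$.
2. Compute an exact or approximate solution $d_k^{\rm EQ}$ of (2.3), with multipliers.
3. Let $\beta$ be the largest number in $[0,1]$ for which $d_k+\beta d_k^{\rm EQ}$ satisfies the linearized inequalities outside $\mathcal W_k$.
4. Try points $x=x_k+d_k+\alpha\beta d_k^{\rm EQ}$ for finitely many $\alpha\in(0,1]$. Accept one as $x_{k+1}$ if
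$$\phi_{\pi_k}(x)\le\phi_{\pi_k}(x_k)-\sigma r_k. \tag{2.7}$$
5. If none is accepted, set $x_{k+1}=x_k+\alpha d_k$ with the largest $\alpha\in\{1,\tau,\tau^2,\dots\}$ such that
$$\phi_{\pi_k}(x_k+\alpha d_k)\le\phi_{\pi_k}(x_k)-\sigma\alpha r_k. \tag{2.8}$$
6. Let $(\lambda_{k+1},\mu_{k+1})$ be the EQP multipliers, with zero in place of each inequality multiplier that is negative or whose index lies outside $\mathcal W_k$.

## 3. Global convergence properties

We consider an infinite run of Algorithm I under the following conditions.

**ASSUMPTION 3.1**

(a) The functions $f,h,g$ are continuously differentiable.

(b) Every subproblem (2.1) is feasible.

(c) For some $\eta>0$, we have $\|(\hat\lambda_k,\hat\mu_k)\|_\infty\le\eta$ for all $k$.

(d) The matrices $B_k$ are bounded and, for some $M>0$, we have $\frac12d_k^TB_kd_k\ge M\|d_k\|^2$ for all $k$.

Parts (b)–(d) are those of MNW, and (a) is contained in their standing smoothness hypothesis. We do not need their further assumptions that $\{f_k\}$ is bounded below and that the constraint values and first derivatives are bounded.

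**LEMMA 3.2** Under Assumption 3.1,

$$r_k(\pi)\ge M\|d_k\|^2+(\pi-\eta)v_k\qquad\text{for all $k$ and $\pi$}, \tag{3.1}$$

and $\pi_k$ changes only finitely often.

*Proof.* Multiplying (2.2a) by $d_k^T$ and using (2.2b) and (2.2c) gives

$$\nabla f_k^Td_k+d_k^TB_kd_k=-\hat\lambda_k^Th_k-\hat\mu_k^Tg_k\le\eta v_k.$$

Together with (2.4) and Assumption 3.1(d), this yields (3.1). Consequently every $\pi\ge\eta/(1-\rho)$ passes the test (2.5). Each failure adds more than $\pi_b$ to the parameter, so there are finitely many failures. □

**THEOREM 3.3** Under Assumption 3.1, every limit point $(x_*,\lambda_*,\mu_*)$ of $\{(x_k,\hat\lambda_k,\hat\mu_k)\}$ satisfies the KKT conditions (1.2).

*Proof.* Discard finitely many iterations so that $\pi_k=\pi$ is constant, and write $\phi=\phi_\pi$. Let $\mathcal K$ index a subsequence converging to the limit point. By (2.6)–(2.8) the sequence $\{\phi(x_k)\}$ is nonincreasing. It converges along $\mathcal K$, so it converges, and

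$$\phi(x_k)-\phi(x_{k+1})\to0. \tag{3.2}$$

By (2.2a), $B_kd_k$ converges along $\mathcal K$, and Assumption 3.1(d) gives $2M\|d_k\|\le\|B_kd_k\|$. After thinning $\mathcal K$, we therefore have $d_k\to d_*$ and $r_k\to r_*\ge0$ along $\mathcal K$.

We claim that $r_*=0$. The limit of (2.2b) and differentiability at $x_*$ give, as $\alpha\downarrow0$,

$$h(x_*+\alpha d_*)=(1-\alpha)h(x_*)+o(\alpha),\qquad g(x_*+\alpha d_*)\ge(1-\alpha)g(x_*)+o(\alpha).$$

Thus $v(x_*+\alpha d_*)\le(1-\alpha)v(x_*)+o(\alpha)$, and by the limit of (2.4),

$$\phi(x_*+\alpha d_*)-\phi(x_*)\le\alpha\big(\nabla f(x_*)^Td_*-\pi v(x_*)\big)+o(\alpha)\le-\alpha r_*+o(\alpha). \tag{3.3}$$

Suppose that $r_*>0$. Since $\sigma<1$, we can fix one $\alpha=\tau^j$ with

$$\phi(x_*+\alpha d_*)<\phi(x_*)-\sigma\alpha r_*.$$

By continuity, this $\alpha$ satisfies (2.8) for all large $k\in\mathcal K$. For these $k$, either (2.7) holds or Step 5 takes a steplength of at least $\alpha$. In both cases $\phi(x_k)-\phi(x_{k+1})\ge\sigma\alpha r_k$. The right-hand side tends to $\sigma\alpha r_*>0$, which contradicts (3.2).

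Hence $r_k\to0$ along $\mathcal K$. Then $v_k\to0$ by (2.6), so $d_k\to0$ by (3.1), and so $B_kd_k\to0$, all along $\mathcal K$. The limit of (2.2) is now exactly (1.2). □

The same expansion shows that the backtracking in Step 5 is finite. If $r_k>0$, apply (3.3) with $(x_k,d_k,r_k,\pi_k)$ in place of $(x_*,d_*,r_*,\pi)$. If $r_k=0$, then (2.6) and (3.1) give $d_k=0$, and $\alpha=1$ is accepted.

## 4. Local convergence properties

Let $(x_*,\lambda_*,\mu_*)$ be a KKT point, and put $\mathcal W_*=\{i:g_i(x_*)=0\}$ and $W_*=\nabla_{xx}^2L(x_*,\lambda_*,\mu_*)$. We collect $h$ and the $g_i$ with $i\in\mathcal W_*$ in a vector $c$. Its Jacobian is $A$, and $\theta_*$ is the corresponding part of $(\lambda_*,\mu_*)$.

**ASSUMPTION 4.1**

(a) The functions $f,h,g$ have Lipschitz continuous second derivatives near $x_*$.

(b) The rows of $A(x_*)$ are linearly independent.

(c) $[\mu_*]_i>0$ for all $i\in\mathcal W_*$.

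(d) Every subproblem (2.1) is feasible, and $\gamma_1I\preceq B_k\preceq\gamma_2I$ for constants $0<\gamma_1\le\gamma_2$.

(e) $W_*$ is positive definite on the null space of $A(x_*)$.

These are the local assumptions of MNW, except for $\gamma_2$. They impose such an upper bound in their global analysis but do not repeat it in the local one. Example 4.4 shows that it cannot be omitted.

Near $x_*$, both phases of the method will reduce to the problem

$$\min_p\ \nabla f_k^Tp+\tfrac12p^TQp\quad\text{subject to}\quad c_k+A_kp=0, \tag{4.1}$$

with different symmetric matrices $Q$. Its optimality conditions have the coefficient matrix $K(x_k,Q)$, where

$$K(x,Q)=\begin{bmatrix}Q&-A(x)^T\\ A(x)&0\end{bmatrix}.$$

We first record a standard fact.

**LEMMA 4.2** Under Assumption 4.1 there are $\delta,\kappa>0$ with the following property. If $\|x_k-x_*\|\le\delta$, and either $Q=B_k$ or $\|Q-W_*\|\le\delta$, then (4.1) has a unique minimizer and $\|K(x_k,Q)^{-1}\|\le\kappa$.

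*Proof.* Call $(x,Q)$ regular if $A(x)$ has full row rank and $Q$ is positive definite on its null space. At a regular pair, (4.1) is a strictly convex quadratic problem on a nonempty affine set. Also $K$ is nonsingular: a null vector $(p,\theta)$ satisfies $Ap=0$ and $p^TQp=0$, so $p=0$ and then $\theta=0$.

The regular pairs form an open set, since any sequence of unit vectors witnessing a failure of either condition has a convergent subsequence. This open set contains the compact set of pairs $(x_*,Q)$ with $Q=W_*$ or $\gamma_1I\preceq Q\preceq\gamma_2I$. It therefore contains a compact neighbourhood of that set, on which the continuous function $K^{-1}$ is bounded. □

As in the proof given by MNW, the EQP is solved exactly in the next result.

**THEOREM 4.3** Let Assumption 4.1 hold. Suppose that, whenever $x_k$ is close enough to $x_*$, problem (2.3) is solved exactly and Step 4 accepts $\alpha=1$. Then there are $\epsilon,C>0$ such that $\|x_k-x_*\|\le\epsilon$ implies

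$$\|(x_{k+1},\lambda_{k+1},\mu_{k+1})-(x_*,\lambda_*,\mu_*)\|\le C\|x_k-x_*\|^2. \tag{4.2}$$

Once an iterate enters this ball, the primal–dual sequence converges Q-quadratically to $(x_*,\lambda_*,\mu_*)$.

*Proof.* Let $e=x_k-x_*$ be small. All constants below are independent of $k$. For $Q$ as in Lemma 4.2, let $p$ and $\theta$ be the solution and multiplier of (4.1). Its optimality conditions and Taylor's theorem give

$$K(x_k,Q)\begin{bmatrix}p\\ \theta-\theta_*\end{bmatrix}=-\begin{bmatrix}\nabla f_k-A_k^T\theta_*\\ c_k\end{bmatrix}=-\begin{bmatrix}W_*e\\ A_ke\end{bmatrix}+O(\|e\|^2). \tag{4.3}$$

Hence $(p,\theta-\theta_*)=O(\|e\|)$. By Assumption 4.1(c) and continuity, for small $e$ the inequality constraints satisfy

$$\theta_i>0\quad(i\in\mathcal W_*),\qquad [g_k+G_kp]_i>0\quad(i\notin\mathcal W_*). \tag{4.4}$$

First take $Q=B_k$. By (4.4), the step $p$ and the multiplier $\theta$, extended by zeros, satisfy (2.2). Strict convexity of (2.1) gives $d_k=p$, and so $\mathcal W_k=\mathcal W_*$. The IQP multipliers are unique by (2.2a), (2.2c) and the full row rank of $A_k$. They therefore equal the extended $\theta$, and it follows that

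$$W_k=W_*+O(\|e\|).$$

We may thus take $Q=W_k$. Since $c_k+A_kd_k=0$, the substitution $p=d_k+d$ turns (2.3) into (4.1), with the same multipliers. By (4.4), Step 3 gives $\beta=1$ and Step 6 returns the new $\theta$ extended by zeros. In particular $x_{k+1}-x_*=e+p$. Adding $K(x_k,W_k)(e,0)=(W_ke,A_ke)$ to both sides of (4.3) gives

$$K(x_k,W_k)\begin{bmatrix}x_{k+1}-x_*\\ \theta-\theta_*\end{bmatrix}=\begin{bmatrix}(W_k-W_*)e\\0\end{bmatrix}+O(\|e\|^2)=O(\|e\|^2).$$

Lemma 4.2 now yields (4.2). Finally, reduce $\epsilon$ so that $C\epsilon\le\frac12$. The iterates then stay in the ball and converge to $x_*$, and (4.2) gives the stated rate. □

The constant $\gamma_2$ served only to bound $K(x_k,B_k)^{-1}$. The proof of Lemma 4.2 in MNW uses the same bound, denoted there by $\delta_1$. The following example shows what can happen without it.

**EXAMPLE 4.4** Let $n=1$ and $f(x)=g(x)=x^2-1$, with no equality constraints. The solution $x_*=1$, $\mu_*=1$ satisfies parts (a)–(c) and (e) of Assumption 4.1, the last because the null space is trivial. Start at any point greater than $1$, and choose $B_k=8x_k^2/f_k\ge8$.

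If $x_k>1$, the IQP is feasible and its solution satisfies

$$d_k=-\frac{f_k}{4x_k},\qquad g_k+G_kd_k=\frac{f_k}{2}>0,\qquad r_k=\frac{f_k}{4}.$$

Thus $\mathcal W_k=\emptyset$, $\hat\mu_k=0$ and $W_k=2$. The exact EQP step gives $d_k+d_k^{\rm EQ}=-x_k$, which violates the linearized constraint. Step 3 shortens the total step to $-f_k/(2x_k)$, so the trial point for $\alpha=1$ is

$$x_{k+1}=\tfrac12(x_k+1/x_k)>1.$$

Both points are feasible, and $f_{k+1}=f_k^2/(4x_k^2)\le f_k/4\le f_k-\sigma r_k$. Hence $\alpha=1$ is accepted at every iteration and $x_k\to1$. However, Step 6 always sets $\mu_{k+1}=0$, whereas $\mu_*=1$. Every hypothesis of Theorem 4.3 holds except the upper bound on $B_k$, and the conclusion fails.

## 5. Comparison with earlier proofs

After showing that the penalty parameter settles, the global proof in MNW requires:

1. a second-order bound on the model error, uniform in $k$;
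2. a lower bound on the steplength, derived from that bound and the convexity of the model;
3. separate limits for the two types of iteration;
4. separate arguments for feasibility, complementarity and the vanishing of the step, with the inequalities split by sign.

In Theorem 3.3, the expansion (3.3) at a single point and one appeal to continuity replace the first three items. The fourth reduces to a second use of (3.1). This also removes a tacit hypothesis: the constant $L_1$ in equation (3.9) of MNW calls for uniform control of second derivatives, which their assumptions do not list.

The shortest other proofs that we know treat classical line search SQP methods, and they are of two kinds. The first assumes Lipschitz gradients and retains items 1 and 2; see Bonnans *et al.* (2006, Chapter 17) or the review of the equality constrained case in Grundvig & Heinkenschloss (2025, Section 2.3). It therefore needs an assumption that Theorem 3.3 does not make.

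The second kind, used for the linearization algorithm in Bertsekas (1999, Chapter 4), allows continuously differentiable data. It has to treat separately the case in which the steplengths tend to zero, by expanding the last rejected trial step about the moving point $x_k$. The remainder must then be controlled uniformly along a subsequence. Because our trial steplength is fixed, neither that case distinction nor that uniform estimate arises.

For the local theorem the saving is smaller. Identification of the active set is due to Robinson (1974), and we follow MNW in proving it by solving (4.1) and checking the signs (4.4). Equation (4.3) is a form of the usual error equation for Newton-like methods; compare Boggs *et al.* (1982). Writing it once for a general $Q$ gives the identification, the accuracy of $W_k$, the equality $\beta=1$ and the quadratic rate. No convergence theorem for Newton's method is invoked.

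## 6. Final remarks

The global proof uses nothing about the EQP phase except the acceptance test (2.7). Theorem 3.3 therefore holds, under Assumption 3.1, for any other way of generating the trial points in Step 4. Like the original theorem it concerns limit points, and it gives no bound on the number of iterations.

The local theorem assumes, as in MNW, that the full step is accepted. The Maratos effect can prevent this unless the method is modified. Berahas *et al.* (2024) give one such modification for equality constrained problems.
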